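\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem*{restated}{Theorems 1 and 2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gen}{\overline{\mathrm{gen}}}
\newcommand{\ISKL}{I_{\mathrm{SKL}}}

\begin{document}

\title{Characterizing the Generalization Error of Gibbs Transfer Learning by Exchanging Two Target Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bu, Aminian, Toni, Rodrigues and Wornell showed that the generalization errors of the $\alpha$-weighted and two-stage Gibbs algorithms are proportional to a conditional symmetrized KL information. We give one short proof of both formulas. Run the algorithm twice, with the same source input and independent target sets, and then exchange the target sets. For almost every realization, the total information density falls by a fixed multiple of the amount by which the total empirical risk rises. The formulas follow by taking the expectation of this identity. The prior, the source risk, the partition function and the marginal density of the hypothesis cancel beforehand, so no logarithm of a density or normalizing constant, and no source risk, has to be shown integrable. The proof covers general alphabets, unbounded losses, non-i.i.d.\ samples and infinite information.
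\end{abstract}

\section{Introduction}

A transfer learning algorithm uses samples from a source task to help with a target task for which data are scarce. Most analyses of its generalization error give upper bounds. For Gibbs algorithms, Bu et al.~\cite{bu} found an equality. Their main theorem states that the $\alpha$-weighted Gibbs algorithm at inverse temperature $\gamma$ satisfies
\[
\gen_\alpha(P_{D_s},P_{D_t})=\frac{\ISKL(W_\alpha;D_t|D_s)}{\gamma\alpha},
\]
and a companion theorem treats a two-stage algorithm.

The shortest earlier argument that we know is the one in~\cite{bu}, which follows~\cite{aminian21}. It expands the information density and integrates the terms under both the joint law and the product law. Four pairs of expectations then cancel: those of the log-marginal, the log-prior, the log-partition function and the source risk. This is a brief calculation, but it presupposes that the cancelled expectations are finite. The theorem does not assume this, and it can fail even in mean estimation with a Gaussian prior (Section~\ref{sec:example}).

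We replace these cancellations by one pointwise identity between two runs of the algorithm. The formulas are those of~\cite{bu}, and our contribution is their proof:
\begin{itemize}
\item We take a single expectation of the identity and find that the expected population risk is the expected empirical risk plus the information term. This needs no integrability assumption and no distinction between finite and infinite cases.
\item We obtain the theorems for both algorithms at once. The only tools are Tonelli's theorem, additivity of expectation and the inequality $x\le e^x$.
\end{itemize}

\section{Problem Formulation}

We keep the notation of~\cite{bu}. The source set $D_s=\{Z_i^s\}_{i=1}^n$ and the target set $D_t=\{Z_j^t\}_{j=1}^m$ are independent of each other, and their laws $P_{D_s}$ and $P_{D_t}$ are arbitrary. The loss $\ell:\mathcal W\times\mathcal Z\to[0,\infty)$ is jointly measurable. We write $L_E(w,d)$ for the average of $\ell(w,z)$ over a data set $d$, and
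\[
L_P(w,P_{D_t})\triangleq\E[L_E(w,D_t)]
\]
for the target population risk. We take $L_P$ to be real-valued, as is implicit in~\cite{bu}. It need not be bounded or integrable in $w$, and Remark~\ref{rem:infinite} deals with infinite values. An algorithm with output $W$ has expected transfer generalization error
\begin{equation}\label{eq:gen}
\gen\triangleq\E\big[L_P(W,P_{D_t})-L_E(W,D_t)\big].
\end{equation}

\subsection{Two Gibbs Algorithms}

Fix $\gamma>0$ and a prior probability measure $\pi$ on the parameter to be sampled.

\textbf{$\alpha$-weighted Gibbs algorithm:} For $0<\alpha<1$, the output $W_\alpha$ is drawn from
\begin{equation}\label{eq:alpha}
P^\gamma_{W_\alpha|D_s,D_t}(dw|d_s,d_t)\propto e^{-\gamma[(1-\alpha)L_E(w,d_s)+\alpha L_E(w,d_t)]}\,\pi(dw).
\end{equation}
Its generalization error is written $\gen_\alpha(P_{D_s},P_{D_t})$.

\textbf{Two-stage Gibbs algorithm:} Here a hypothesis is a pair $(w_\phi,w_c)$. The shared part $W_\phi$ is learned from $D_s$ alone by any randomized rule. The target-specific part $W_c^t$ is then drawn from
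\begin{equation}\label{eq:beta}
P^\gamma_{W_c^t|D_t,W_\phi}(dw|d_t,w_\phi)\propto e^{-\gamma L_E((w_\phi,w),d_t)}\,\pi(dw).
\end{equation}
The generalization error of $(W_\phi,W_c^t)$ is written $\gen_\beta(P_{D_s},P_{D_t})$.

\textbf{Common form:} Abbreviate $T=D_t$. Each algorithm has a source input $U$ independent of $T$. Given $U=u$ and $T=t$, it draws $W$ from
\begin{equation}\label{eq:common}
\frac{e^{-\lambda h(w,t)}}{V(t)}\,\mu(dw),\qquad V(t)\triangleq\int e^{-\lambda h(w,t)}\,\mu(dw),
\end{equation}
with the following choices.
\begin{center}
\begin{tabular}{lccccc}
\toprule
 & $U$ & $W$ & $\lambda$ & $h(w,t)$ & $\mu(dw)$\\
\midrule
$\alpha$-weighted & $D_s$ & $W_\alpha$ & $\gamma\alpha$ & $L_E(w,t)$ & $e^{-\gamma(1-\alpha)L_E(w,u)}\pi(dw)$\\
Two-stage & $W_\phi$ & $W_c^t$ & $\gamma$ & $L_E((u,w),t)$ & $\pi(dw)$\\
\bottomrule
\end{tabular}
\end{center}
We suppress the dependence of $h$, $\mu$ and $V$ on $u$. Both $V(t)$ and the total mass of $\mu$ lie in $(0,1]$.

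In~\eqref{eq:gen} we integrate over $U$ last. By Tonelli's theorem for the positive and negative parts, this gives the joint expectation whenever the latter exists, finite or not.

\subsection{Information Measures}\label{sec:info}

For mutually absolutely continuous probability measures, the KL divergence is $D(P\|Q)\triangleq\E_P[\log\frac{dP}{dQ}]$. It may be infinite, but it is always defined: the negative part of the integrand is at most $\frac{dQ}{dP}$, whose $P$-mean is one.

The mutual information, the lautum information~\cite{palomar} and the symmetrized KL information are
\[
I(X;Y)\triangleq D(P_{X,Y}\|P_X\otimes P_Y),\qquad
L(X;Y)\triangleq D(P_X\otimes P_Y\|P_{X,Y}),\qquad
\ISKL\triangleq I+L.
\]
The conditional version $\ISKL(X;Y|U)$ is computed under the law given $U=u$ and then averaged over $u$. The \emph{information density} is $\imath\triangleq\log\frac{dP_{X,Y}}{d(P_X\otimes P_Y)}$. Thus $I$ is the mean of $\imath$ under the joint law, and $L$ is the mean of $-\imath$ under the product law.

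\section{Related Work}

\textbf{Exact Formulas for the Gibbs Algorithm:} The symmetrized KL formula for supervised learning is due to Aminian et al.~\cite{aminian21,aminian24}. They observed that the log-density of a Gibbs algorithm is a multiple of the empirical risk plus terms that depend on one variable only. Our proof rests on this observation too. Perlaza et al.~\cite{perlaza24} extended the formula to $\sigma$-finite reference measures. Perlaza and Zou~\cite{gaps} recover it from general expressions for the variation of the risk under a change of measure.

\textbf{Comparing Two Data Sets:} Wang, Lei and Fienberg~\cite{wang} use a ghost sample to identify the generalization error of a Gibbs algorithm with an average KL divergence between two of its posteriors. Formulas of this kind also appear in~\cite{aminian24,gaps}. The argument of~\cite{wang} is the closest to ours in learning theory, but it cancels the normalizing constants in expectation. We copy the hypothesis along with the data, which makes the cancellation pointwise.

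\textbf{Odds Ratios and Exchanges:} It is classical that factors depending on one variable drop out of an odds ratio. This underlies the pairwise pseudolikelihood of Liang and Qin~\cite{liang}, who credit Kalbfleisch. It also underlies the exchange algorithm of Murray, Ghahramani and MacKay~\cite{murray}, in which two parameters trade data sets to eliminate partition functions. In generalized linear models, Eshima and Tabata~\cite{eshima} relate log odds ratios to symmetrized KL information. We borrow the exchange from this literature. We are not aware of its earlier use to prove the theorems below.

\section{Generalization Error of the Two Algorithms}

We state the two theorems, describe the identity behind them, and compare the proof with the earlier one on an example.

\subsection{Exact Characterization Using an Exchange of Target Sets}

\begin{theorem}[{\cite[Theorem~1]{bu}}; proved in the Appendix]\label{thm:alpha}
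The algorithm~\eqref{eq:alpha}, with $\gamma>0$ and $0<\alpha<1$, satisfies
\[
\gen_\alpha(P_{D_s},P_{D_t})=\frac{\ISKL(W_\alpha;D_t|D_s)}{\gamma\alpha}.
\]
\end{theorem}

\begin{theorem}[{\cite[Theorem~2]{bu}}; proved in the Appendix]\label{thm:beta}
The algorithm~\eqref{eq:beta}, with $\gamma>0$ and any first stage, satisfies
\[
\gen_\beta(P_{D_s},P_{D_t})=\frac{\ISKL(W_c^t;D_t|W_\phi)}{\gamma}.
\]
\end{theorem}

Both are equalities in $[0,\infty]$. To see where they come from, fix $U$ and take two independent runs $(W,T)$ and $(W',T')$. Then
\[
\imath(W,T)+\imath(W',T')-\imath(W,T')-\imath(W',T)
=\lambda\big[h(W,T')+h(W',T)-h(W,T)-h(W',T')\big].
\]
The original pairs follow the joint law, and the exchanged pairs follow the product law. So the left side averages to twice the symmetrized KL information, and the bracket averages to twice the generalization error.

\begin{remark}[Comparison with the Earlier Proof]
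On finite alphabets integrability is automatic, and both this proof and that of~\cite{bu} take a few lines. The saving is in the theorem as stated, with general alphabets and unbounded losses. There the earlier calculation must be supplemented by estimates for the terms it cancels. Even if one fixes $U$ and absorbs the prior and the source risk into $\mu$, one must still show that the log-partition function and the log-marginal are integrable. The exchange removes these steps. The only expectation we ever subtract is the empirical risk, which~\eqref{eq:gen} itself subtracts.
\end{remark}

\begin{remark}[Infinite Population Risk]\label{rem:infinite}
Even if $L_P$ may take the value $+\infty$, the proof gives, for each value of $U$ and hence on average,
\[
\E[L_P]=\E[L_E]+\ISKL/\lambda\qquad\text{in }[0,\infty],
\]
where both risks are target risks of the output. Both theorems therefore hold whenever $\E[L_E|U]<\infty$ almost surely. By~\eqref{eq:finite}, it suffices that $L_P$ be finite on a set of positive prior mass for almost every $U$.

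Some condition of this kind is needed for the theorems to be true. If $\ell(w,z)=z$ on $\mathcal Z=[0,\infty)$ and the target samples have infinite mean, then $W_\alpha\sim\pi$ is independent of the data, while $L_P-L_E=+\infty$.
\end{remark}

\subsection{Example: Mean Estimation with a Heavy-tailed Source}\label{sec:example}

Take $m=n=1$, $\ell(w,z)=(w-z)^2$, $\pi=\mathcal N(0,1)$, $\gamma=1$ and $\alpha=\frac12$. Let the target sample be $T\sim\mathcal N(0,1)$, and let the source sample $S$ satisfy $\E|S|<\infty$ and $\E S^2=\infty$. Completing the square in~\eqref{eq:alpha} gives
\[
W_\alpha=\tfrac13(S+T)+N,\qquad N\sim\mathcal N(0,\tfrac13)\text{ independent of }(S,T).
\]
The integrand in~\eqref{eq:gen} is $1+2W_\alpha T-T^2$, which is integrable with mean $\frac23$. Given $S$, the pair $(W_\alpha,T)$ is Gaussian with squared correlation $\rho^2=\frac14$. Hence $\ISKL(W_\alpha;T|S)=\rho^2/(1-\rho^2)=\frac13$, in agreement with Theorem~\ref{thm:alpha}.

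Up to additive constants, the negative log-prior, the source risk and the negative log-partition function are
\[
\tfrac12W_\alpha^2,\qquad (W_\alpha-S)^2,\qquad \tfrac13(S^2-ST+T^2).
\]
All three have infinite mean, so cancelling their expectations gives $\infty-\infty$. Here one can repair the earlier calculation by holding $S$ fixed and checking each conditional mean. The exchange proof applies without any such check.

\section{Conclusion}

The two formulas of~\cite{bu} are averages of one pointwise identity. When two runs of a Gibbs algorithm exchange their target sets, the change in information density is proportional to the change in empirical risk. The source samples are shared by the two runs, so their risk drops out. This explains both the conditioning on the source input and the factor $\gamma\alpha$.

\appendix[Exact Characterization Based on the Exchange Identity]

\begin{restated}\textbf{(restated)}
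For either algorithm, written in the form~\eqref{eq:common},
\[
\gen=\frac{\ISKL(W;T|U)}{\lambda}.
\]
\end{restated}

\begin{proof}
Work conditionally on $U=u$. By independence, $T$ still has law $P_{D_t}$, so the population risk is $R(w)\triangleq\E[h(w,T)]$. The $\mu$-density of $W$ is $q(w)\triangleq\E[e^{-\lambda h(w,T)}/V(T)]$. It is positive, and it is finite $\mu$-almost everywhere because it integrates to one. The joint and product laws of $(W,T)$ are therefore mutually absolutely continuous, with information density
\[
\imath(w,t)=-\lambda h(w,t)-\log V(t)-\log q(w).
\]
Let $(W',T')$ be an independent copy of $(W,T)$. Substituting this expression, we have almost surely
\begin{equation}\label{eq:exchange}
\begin{split}
\lambda h(W,T')+\lambda h(W',T)={}&\lambda h(W,T)+\lambda h(W',T')\\
&+\imath(W,T)+\imath(W',T')+\big(-\imath(W,T')\big)+\big(-\imath(W',T)\big).
\end{split}
\end{equation}
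The pairs $(W,T)$ and $(W',T')$ have the joint law, while $(W,T')$ and $(W',T)$ have the product law. Each summand is thus either non-negative or the integrand of a KL divergence, so it has an integrable negative part (Section~\ref{sec:info}). Taking expectations term by term and halving gives
\begin{equation}\label{eq:additive}
\lambda\,\E[R(W)]=\lambda\,\E[h(W,T)]+I(W;T)+L(W;T).
\end{equation}

To move the empirical risk to the left, we check that its mean is finite. Pick any $w_0$ with $q(w_0)$ and $R(w_0)$ finite. By $x\le e^x$ and~\eqref{eq:common},
\begin{equation}\label{eq:finite}
\lambda\,\E[h(W,T)]-\lambda R(w_0)\le\E\big[e^{\lambda h(W,T)-\lambda h(w_0,T)}\big]=q(w_0)\int d\mu<\infty.
\end{equation}
Hence~\eqref{eq:additive} says that $\lambda\,\E[R(W)-h(W,T)]=\ISKL(W;T)$ given $U=u$. Averaging over $u$ proves the claim.
\end{proof}

\end{document}
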